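# Learning a Ranking from Noisy Approval Votes: A Simpler Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agents who perceive a ground truth ranking of $m$ alternatives through Mallows noise and approve the alternatives they like best. Caragiannis and Micha showed that recovering the ranking takes exponentially many votes if all votes have the same size, but only $O(m^2\log m)$ votes if the sizes are random. We prove both results at full strength in a few lines each, using no external theorem. The proofs rest on one fact: a vote that separates two consecutive alternatives of the ground truth does so correctly with probability exactly $p$, the Mallows parameter. For agents with a common parameter, the same argument improves the upper bound to $O(m\log m)$. It also confirms that balanced approval voting has polynomial sample complexity, which those authors left open.

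## 1 Introduction

How much does a set of approved alternatives reveal about a ranking? In the view of voting that goes back to Condorcet [Young, 1988], the alternatives have an objectively correct order and each voter perceives it imperfectly. The standard model of such perceptions is due to Mallows [1957]. A voting rule can then be judged by its *sample complexity*, the number of votes it needs to find the correct order with high probability. Caragiannis *et al.* [2016] showed that this number is logarithmic in the number of alternatives for the best rules on ranked votes, and exponential for plurality.

Approval votes are easier to cast than rankings but carry less information. Procaccia and Shah [2015] examined when counting approvals gives a maximum likelihood estimate. Caragiannis and Micha [2017] discovered that the sample complexity depends dramatically on how the votes are requested. If everybody approves $k$ alternatives, it is exponential for every $k$. If each agent approves a uniformly random number of alternatives, it is polynomial, even when the agents have different noise levels.

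In this paper, we simplify the proofs of both theorems. The original lower bound computes the joint distribution of the ranks of two alternatives and evaluates double geometric sums. In Section 3, we replace that computation by sliding one alternative along a ranking. The original upper bound expands an expected score difference into two sums over rankings, weighted by rank gaps. It merges the sums by an exchange argument, estimates the result by a second use of the exchange, and applies Hoeffding's inequality. In Section 4, we need neither the weighted sums nor Hoeffding's inequality. We apply the exchange once, to votes, and this turns the comparison of two consecutive alternatives into a majority decision with abstentions. Accounting for the abstentions also saves a factor of $m-1$ when the agents have a common noise level.

The tools themselves are known. Exchanging two alternatives is a standard device, used by both Caragiannis *et al.* [2016] and Caragiannis and Micha [2017], and we keep the latter's union bound over consecutive pairs. Our tail estimate uses the method of Chernoff [1952]. Garg *et al.* [2019, Propositions 2 and 3] applied that method to identically distributed approval votes. Their error rates are expressed through the two probabilities that we call $u_\ell$ and $v_\ell$, which they compute numerically for the Mallows model. Finally, Lemma 2 is a boundary case of the displacement bounds studied by Braverman and Mossel [2009] and Bhatnagar and Peled [2015]. We prove everything that the theorems use.

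We close in Section 5 with a short proof of a third theorem of Caragiannis and Micha, which they stated without proof.

## 2 Preliminaries

There are $n\ge1$ agents and $m\ge2$ alternatives. The alternatives $a_1,\dots,a_m$ are indexed in the order of the ground truth ranking $\sigma^*$, best first. An *inversion* of a ranking $\sigma$ is a pair of alternatives that $\sigma$ and $\sigma^*$ order differently, and $d(\sigma,\sigma^*)$ is the number of inversions. The Mallows model with parameter $p\in[1/2,1]$ gives $\sigma$ a probability proportional to $\phi^{d(\sigma,\sigma^*)}$, where $\phi=(1-p)/p$ and $0^0=1$.

Agent $\ell$ draws an *opinion* from the Mallows model with parameter $p_\ell$, and we write $\phi_\ell=(1-p_\ell)/p_\ell$. She is given a size $r_\ell\in[m-1]=\{1,\dots,m-1\}$, and her vote $A_\ell$ is the set of the top $r_\ell$ alternatives in her opinion. All opinions and sizes are mutually independent. Approval voting sorts the alternatives by the number of votes that contain them, with ties broken uniformly at random. We consider three ways to choose the sizes:

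- In *$k$-approval*, every size is $k$.
- In *randomized approval*, each size is uniform on $[m-1]$.
- In *balanced approval*, the sizes are fixed in advance, and each value in $[m-1]$ is given to at least $\lfloor n/(m-1)\rfloor$ agents.

Fix a pair of *neighbours* $(a,b)=(a_i,a_{i+1})$. Call a vote *right* if it contains $a$ but not $b$, *wrong* if it contains $b$ but not $a$, and *silent* otherwise. Let $u_\ell$ and $v_\ell$ be the probabilities that $A_\ell$ is right and wrong, respectively. For a set $S$, let $\tilde S$ be the set obtained by exchanging the names $a$ and $b$.

**Lemma 1.** *If $S$ is right, then $\Pr[A_\ell=\tilde S]=\phi_\ell\Pr[A_\ell=S]$. Hence $v_\ell=\phi_\ell u_\ell$ or, equivalently,*
$$u_\ell-v_\ell=(2p_\ell-1)(u_\ell+v_\ell).\tag{1}$$

*Proof.* Exchanging $a$ and $b$ maps the rankings that have $S$ on top bijectively to those that have $\tilde S$ on top. It creates the inversion $\{a,b\}$. The number of other inversions does not change, because every third alternative lies above both $a$ and $b$ in $\sigma^*$ or below both. So the exchange multiplies the probability of each such ranking by $\phi_\ell$. As $|S|=|\tilde S|$, the first claim follows, and summing over all right $S$ gives the second. $\square$

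## 3 Votes of a Fixed Size Have Exponential Sample Complexity

In this section, all agents have the same parameter $\phi\in(0,1]$. The intuition is that a small vote almost never includes the worst alternative, and a large vote almost never omits the best one.

**Lemma 2.** *A $k$-approval vote $A_\ell$ satisfies $\Pr[a_m\in A_\ell]\le\phi^{m-k}$ and $\Pr[a_1\notin A_\ell]\le\phi^{k}$.*

*Proof.* In a ranking that has $a_m$ among the top $k$, slide $a_m$ down by exactly $m-k$ places, keeping the order of the other alternatives. This map is injective and reduces the number of inversions by $m-k$. So the probability of its domain is $\phi^{m-k}$ times that of its image, which is at most $1$. For the second bound, slide $a_1$ up by exactly $k$ places. $\square$

The lower bound follows, for approval voting and for any other way of aggregating the votes.

**Theorem 1.** *Let $k\in[m-1]$ and $h=\max\{k,m-k\}$. Suppose that a possibly randomized rule recovers every ground truth ranking with probability at least $1-\epsilon$ from $n$ Mallows $k$-approval votes. Then*
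$$n\ge(1-2\epsilon)\,\phi^{1-h}.$$
*In particular, $n\ge\frac12\phi^{1-m/2}=\Omega(\phi^{-m/2})$ for $\epsilon\le1/4$.*

*Proof.* Take the neighbours $(a_{m-1},a_m)$ if $h=m-k$, and $(a_1,a_2)$ otherwise. A wrong vote contains $a_m$ in the first case and omits $a_1$ in the second. Thus $v_\ell\le\phi^h$ by Lemma 2, and $u_\ell\le\phi^{h-1}$ by Lemma 1. So the profile contains a right vote with probability at most $n\phi^{h-1}$.

Let $\sigma'$ be $\sigma^*$ with these neighbours exchanged. The probability of a vote $S$ under ground truth $\sigma'$ equals that of $\tilde S$ under $\sigma^*$. A silent vote has $\tilde S=S$, and a wrong vote is no more likely than $\tilde S$ by Lemma 1. Hence every profile without a right vote is at least as likely under $\sigma'$ as under $\sigma^*$. Under $\sigma'$, the rule returns $\sigma^*$ with probability at most $\epsilon$. Under $\sigma^*$, it therefore does so with probability at most $n\phi^{h-1}+\epsilon$, and this must be at least $1-\epsilon$. $\square$

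For comparison, the original proof gives $n\ge\frac14\phi^{1-m/2}$ for $\epsilon\le1/4$.

## 4 Votes of Varying Sizes Have Polynomial Sample Complexity

A fixed size fails because almost every vote is silent on some pair. A random size prevents this: wherever an agent ranks two alternatives, at least one of the $m-1$ sizes cuts between them. Lemma 1 then says that the votes that are not silent lean in the right direction.

The next statement is Theorem 2 of Caragiannis and Micha [2017], with the same constant and with arbitrary individual noise levels.

**Theorem 2.** *Let $\epsilon>0$ and let the average parameter be $p^*=\frac1n\sum_\ell p_\ell>1/2$. Randomized approval recovers the ground truth with probability at least $1-\epsilon$ whenever*
$$n\ge\frac{2(m-1)^2}{(2p^*-1)^2}\ln\frac m\epsilon .$$

*Proof.* Fix neighbours $(a,b)$ and put $U=\sum_\ell u_\ell$ and $V=\sum_\ell v_\ell$. In every opinion, some size cuts between $a$ and $b$. So $u_\ell+v_\ell\ge1/(m-1)$, and summing (1) gives
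$$U-V\ge\frac{n(2p^*-1)}{m-1}>0.\tag{2}$$

Let $R$ and $W$ count the right and wrong votes, so that $a$ outscores $b$ exactly when $R>W$. For $0<z\le1$, independence and $1+x\le e^x$ give
$$\Pr[R\le W]\le\mathbb E\big[z^{R-W}\big]=\prod_\ell\Big(1-u_\ell-v_\ell+u_\ell z+\frac{v_\ell}z\Big)\le e^{-U-V+Uz+V/z}.$$
Let $z$ tend to $\sqrt{V/U}$. Since $(\sqrt U+\sqrt V)^2\le2(U+V)$, we get
$$\Pr[R\le W]\le e^{-(\sqrt U-\sqrt V)^2}\le\exp\left(-\frac{(U-V)^2}{2(U+V)}\right).\tag{3}$$

By (2) and $U+V\le n$, this is at most $\exp\big(-\frac{n(2p^*-1)^2}{2(m-1)^2}\big)\le\epsilon/m$. There are $m-1$ pairs of neighbours, so with probability at least $1-\epsilon$ every $a_i$ outscores $a_{i+1}$. $\square$

The estimate $U+V\le n$ is wasteful when most votes are silent. For agents with a common parameter we can do without it, and we can also do without random sizes. Caragiannis and Micha expected balanced approval to have polynomial sample complexity in this case, and supported this by experiments, but did not see how to adapt their proof.

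**Theorem 3.** *Let all agents have parameter $p>1/2$, let $\epsilon\in(0,1)$, and put*
$$t=\frac{2}{(2p-1)^2}\ln\frac m\epsilon .$$
*Randomized approval with $n\ge(m-1)t$ agents and balanced approval with $n\ge(m-1)\lceil t\rceil$ agents both recover the ground truth with probability at least $1-\epsilon$.*

*Proof.* Fix a pair of neighbours. We claim that $U+V\ge t$. For randomized approval, $U+V\ge n/(m-1)$ as before. For balanced approval, let $s_k$ be the probability that a $k$-approval vote is not silent. In every opinion some size cuts between the neighbours, so $\sum_k s_k\ge1$. Each size is used at least $t$ times, and hence $U+V\ge t\sum_k s_k\ge t$.

By (1), $U-V=(2p-1)(U+V)>0$. The derivation of (3) used only independence and $U>V$, so
$$\Pr[R\le W]\le e^{-(2p-1)^2(U+V)/2}\le e^{-(2p-1)^2t/2}=\epsilon/m.$$
A union bound over the pairs of neighbours completes the proof. $\square$

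Theorem 3 accounts for much of the gap between theory and simulation that Caragiannis and Micha [2017] observed. The table shows the numbers of agents for randomized approval with $m=50$ and $\epsilon=0.1$.

| $p$ | Theorem 2 (approximately) | Theorem 3 | Sufficient in their simulations |
|---|---|---|---|
| 0.95 | 37 000 | 752 | 250 |
| 0.75 | 120 000 | 2 437 | 800 |
| 0.6 | 750 000 | 15 226 | 2 250 |

## 5 Discussion

Lemma 1 determines the whole distribution of a $k$-approval vote. This gives a quick proof of an equivalence that Caragiannis and Micha [2017, Theorem 3] stated without proof. Their alternative process picks a winner for every pair of alternatives independently, agreeing with $\sigma^*$ with probability $p$. It repeats such rounds until there is a set of $k$ alternatives that each beat all alternatives outside the set, and it returns that set.

For a set $S$, let $\delta(S)$ count the pairs $i<j$ with $a_i\notin S$ and $a_j\in S$. An explicit form of the Mallows distribution on such sets also underlies the work of Procaccia and Shah [2015].

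**Theorem 4.** *A Mallows $k$-approval vote and the output of the alternative process have the same distribution. Each set $S$ of size $k$ has probability proportional to $\phi^{\delta(S)}$.*

*Proof.* If $S\ne\{a_1,\dots,a_k\}$, then $S$ is wrong for some pair of neighbours, and exchanging them lowers $\delta$ by one. By Lemma 1 and induction, the Mallows probability of $S$ is $\phi^{\delta(S)}$ times that of $\{a_1,\dots,a_k\}$.

In a round of the alternative process, $S$ qualifies with probability
$$p^{k(m-k)-\delta(S)}(1-p)^{\delta(S)}=p^{k(m-k)}\phi^{\delta(S)}.$$
Two different sets $S$ and $T$ of size $k$ cannot both qualify, since a member of $S\setminus T$ and a member of $T\setminus S$ would have to beat each other. Repeating the rounds therefore only normalizes these probabilities. $\square$

The proofs of Theorems 2 and 3 use the Mallows model only through the inequality $u_\ell-v_\ell\ge(2p_\ell-1)(u_\ell+v_\ell)$. They therefore apply to any distribution of opinions in which a vote that separates two neighbours is right with probability at least $p_\ell$, provided that in the balanced case the opinions are identically distributed. They do not settle whether the uniform distribution on sizes is exactly optimal, another question raised by Caragiannis and Micha.
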